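\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}^{\zeta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mn}[1]{[\![#1]\!]}

\title{\bf A Covariate Shift Threshold for the Curse of Dimensionality in H\"older Regression with Repeated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many repeated measurements are needed to estimate a H\"older regression function on $[0,1]^d$ under covariate shift when $d$ is large. The smoothness is $\zeta=t+\sigma$, with $t$ an integer and $0<\sigma\le1$, and distances are measured in the maximum norm. We assume independent covariates, equally many measurements per subject, bounded subject effects and sub-Gaussian noise. Let the source density and the density ratio be at most $e^L$, and put $\beta=\sigma/(\sigma+\lceil t/2\rceil)$. If $L=o(d^\beta)$, every fixed accuracy is attainable from $e^{o(d)}$ observations on a number of subjects that does not grow with $d$. The density ratio may be unknown if unlabeled target data are available. If $L\ge d^\beta\log^3d$, every estimator needs $e^{cd}$ observations in the worst case to reach a small fixed accuracy, even with a uniform source and a known density ratio. For $\zeta\le1$ the threshold has no logarithmic gap. In that case we also find the minimax risk up to constants that depend only on $\zeta$. With $n$ subjects, source density at most $2$, density ratio at most $\Gamma$ and $N\ge C^d\Gamma$ observations, it is
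$n^{-1}+\min\{1,\log(e\Gamma)/d\}^{2\zeta}(\Gamma/N)^{2\zeta/(2\zeta+d)}$.
\end{abstract}

\section{Introduction}

In regression with repeated measurements, each of $n$ subjects is observed $m$ times, and the responses of a subject share a random effect. For a regression function of smoothness $\zeta$ in a fixed dimension $d$, the optimal squared error is of order $n^{-1}+N^{-2\zeta/(2\zeta+d)}$, where $N=nm$. \citet{cai} proved this for $d=1$. \citet{yan} attained the rate up to logarithms with ReLU feedforward neural networks (FNNs), and \citet{li} treated generalized responses.

Under covariate shift, responses are observed under a source covariate distribution $P$, while the error is measured under a target distribution $Q$. Bounds in terms of the density ratio $r=dQ/dP$ were obtained by \citet{ma} for kernel regression and by \citet{feng} for deep quantile regression, and \citet{zam} developed a minimax theory in fixed dimension. \citet{wang} combined covariate shift with repeated measurements. For a known ratio $r\le\Gamma$, their Theorem 7 bounds the target risk of a weighted ReLU estimator by a multiple of
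\begin{equation}\label{eq:source}
\Gamma\big\{n^{-1}+N^{-2\zeta/(2\zeta+d)}(\log N)^{10\zeta/(2\zeta+d)}\big\}.
\end{equation}
They also propose to mitigate the curse of dimensionality through approximation constants that are polynomial in $d$. Polynomial prefactors without shift appear in \citet{jiao} and \citet{nagler}. However, \eqref{eq:source} is small only if $n>\Gamma$ and $N>\Gamma^{1+d/(2\zeta)}$, even when its prefactor is one. This raises a question that joins the two themes of \citet{wang}: for which $\Gamma$ can the curse of dimensionality actually be avoided over their H\"older class?

Earlier work describes two extremes. In the uniform norm, recovering a smooth function takes at least exponentially many function values; see \citet{krieg}, and \citet{hnuw} for deterministic integration. Under the uniform distribution, Lipschitz functions are much simpler. \citet{austin} showed that functions that are Lipschitz for the maximum norm are close to functions of boundedly many variables. \citet{hsu} approximated Euclidean Lipschitz functions to any fixed $L_2$ accuracy by networks of polynomial width. The worst target risk over $r\le\Gamma$ moves between these extremes as $\Gamma$ grows. Under covariate shift, \citet{xu} avoid the curse by assuming a compositional structure. We assume no such structure and locate the transition. Write $\zeta=t+\sigma$ with $t\in\mathbb N_0$ and $\sigma\in(0,1]$, and put
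\begin{equation}\label{eq:beta}
s=\sigma+\lceil t/2\rceil,\qquad \beta=\sigma/s .
\end{equation}
Under the sampling and noise conditions in Assumptions \ref{as:design} and \ref{as:noise}, our contributions are as follows.

\begin{itemize}
\item[1.] We prove a lower bound for all estimators. If $\log\Gamma\ge d^\beta\log^3d$, then a small fixed accuracy requires $e^{cd}$ observations in the worst case, even when $P$ is uniform and $r$ is known. For $\zeta>1$ this happens with $\Gamma=e^{o(d)}$, so the loss of a factor $\Gamma$ in the sample size does not explain it.

\item[2.] We show that the exponent $\beta$ is sharp for every $\zeta>0$. If the source density is at most $e^L$ and $\mathrm{KL}(Q\|P)\le L$ with $L=o(d^\beta)$, then $e^{o(d)}$ observations on $O(1/\epsilon)$ subjects give any fixed risk $\epsilon$. This covers bounded ratios and ratios with a finite moment. An unknown ratio is handled with unlabeled target data and need not be smooth. For $\zeta\le2$, and for every $\zeta$ when $L=1$, we also identify the power of $d$ in the logarithm of the sample size below the threshold.

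\item[3.] For $\zeta\le1$, source density at most $2$ and $N\ge C^d\Gamma$, we determine the minimax risk jointly in $n$, $m$, $d$ and $\Gamma$, up to constants depending only on $\zeta$.
\end{itemize}

Section \ref{sec:model} introduces the model and the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} lists what remains open. The proofs are in the appendices.

We write $\Omega=[0,1]^d$ with $d\ge2$. For a function, $\|\cdot\|_p$ is the norm of $L_p(\Omega)$ with Lebesgue measure, and for a vector it is the $\ell_p$ norm. Norms of gradients are pointwise vector norms. We write $|A|$ for the volume or the cardinality of a set, and $|\alpha|$ for the order of a multi-index. The positive constants $c$ and $C$ may change between occurrences. They may depend on $\zeta$ and on stated accuracy parameters, but never on $d$, $L$, $\Gamma$, $n$ or $m$.

\section{Model Estimation}\label{sec:model}

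The source data follow the model
\begin{equation}\label{eq:model}
Y_{ij}=f_0(X_{ij})+f_i(X_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,
\end{equation}
where $X_{ij}\sim P$, $f_i$ is the random effect of subject $i$, and $\varepsilon_{ij}$ is noise. The loss is $\|\hat f-f_0\|_Q^2=\int(\hat f-f_0)^2dQ$.

List the pooled source covariates in lexicographic order as $X_{(1)},\dots,X_{(N)}$, with responses $Y_{(1)},\dots,Y_{(N)}$. For weights $W\in[0,\infty)^N$, let $\|g\|_W^2=N^{-1}\sum_kW_kg(X_{(k)})^2$. Given a finite class $\cF$ of functions bounded by one, we use the weighted least squares estimator
\begin{equation}\label{eq:est}
\hat f\in\arg\min_{f\in\cF}\sum_{k=1}^NW_k\{Y_{(k)}-f(X_{(k)})\}^2 .
\end{equation}
The weights depend on a truncation level $\xi\ge1$. We consider the two scenarios of \citet{wang}.

\begin{itemize}
\item \textbf{Scenario I: the density ratio is unknown.} We also observe $N$ unlabeled covariates from $Q$, with empirical distribution $\hat Q$. We let $W$ minimize
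\[
\Delta(W)=\max_{f,f'\in\cF}\big\{\|f-f'\|_{\hat Q}^2-4\|f-f'\|_W^2\big\}
\]
over $W\in[0,\xi]^N$ with $\|1\|_W^2\le2$. Ties are broken by a measurable rule that uses only the ordered covariates and $\hat Q$. This is a one-sided form of the discrepancy minimization of \citet{mansour}.

\item \textbf{Scenario II: the density ratio is known.} We take $W_k=\min\{r(X_{(k)}),\xi\}$.
\end{itemize}

The regression function belongs to the H\"older class used by \citet{wang}, with radius one.

\begin{definition}\label{def:holder}
The class $\cH$ consists of the $t$ times continuously differentiable $f:\Omega\to\mathbb R$ such that $\|\partial^\alpha f\|_\infty\le1$ for $|\alpha|\le t$, and
\[
|\partial^\alpha f(x)-\partial^\alpha f(y)|\le\|x-y\|_\infty^\sigma\qquad\text{for }|\alpha|=t\text{ and }x,y\in\Omega .
\]
\end{definition}

\section{Theoretical Analysis}\label{sec:theory}

The following assumptions are in force throughout.

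\begin{assumption}\label{as:design}
The law $P$ has a density $p_X$ on $\Omega$, and $Q\ll P$. The source covariates are i.i.d.\ from $P$, and the target covariates are i.i.d.\ from $Q$. All covariates, subject effects and noise variables are mutually independent.
\end{assumption}

\begin{assumption}\label{as:noise}
We have $f_0\in\cH$. The subject effects are i.i.d.\ continuous random functions with $\E f_i(x)=0$ and $|f_i(x)|\le1$. The noise satisfies $\E\exp(z\varepsilon_{ij})\le\exp(z^2/2)$ for all real $z$.
\end{assumption}

Assumption \ref{as:design} is the usual random design for repeated measurements \citep{yan}. Assumption \ref{as:noise} is stronger than the sub-exponential tail condition of \citet{wang}. This restricts our upper bounds and strengthens our lower bounds.

For a class $\mathcal C$ of pairs $(P,Q)$, define
\[
\cR_{n,m}(\mathcal C)=\inf_{\hat f}\sup\E\|\hat f-f_0\|_Q^2,\qquad
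N^*(\epsilon,\mathcal C)=\min\{nm:\cR_{n,m}(\mathcal C)\le\epsilon\}.
\]
The supremum is over $(P,Q)\in\mathcal C$ and over all $f_0$, subject effects and noise laws allowed above. The infimum is over all estimators available in the scenario considered. Every result below holds in both scenarios. For $L\ge1$, let
\[
\mathcal U(L)=\{(P,Q):p_X=1,\ r\le e^L\},\quad
\mathcal K(L)=\{(P,Q):p_X\le e^L,\ \mathrm{KL}(Q\|P)\le L\}.
\]
The lower bounds on $N^*$ use $\mathcal U(L)$, and the upper bounds use the larger class $\mathcal K(L)$. Subject to $p_X\le e^L$, both types of condition in \citet{wang} define classes between these two. For $r\le\Gamma$ take $L=\log\Gamma$. For $\E_Pr^{2+\delta}\le\kappa_\delta$ take $L=(1+\delta)^{-1}\log\kappa_\delta$ and use Jensen's inequality.

\subsection{When the shift is below the threshold}

We begin with an oracle inequality. The level $\xi$ does not multiply its subject term, and it enters the approximation term only through $\xi^{2/p}$.

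\begin{theorem}\label{thm:oracle}
Suppose that $p_X\le\Lambda$, and let $2\le p\le\infty$. With an absolute constant $C$, the estimator \eqref{eq:est} satisfies
\[
\E\|\hat f-f_0\|_Q^2\le C\Big\{\frac1n+(\xi\Lambda)^{2/p}\min_{f\in\cF}\|f-f_0\|_p^2+\frac{\xi\log(2|\cF|)}N+Q(r>\xi)\Big\}.
\]
\end{theorem}

It therefore suffices to approximate $\cH$ in $L_p$ with $p$ proportional to $L$. Define
\begin{equation}\label{eq:K}
K=\begin{cases}L,&\zeta\le1,\\[2pt]
\min\big\{L^2d^{1-2\sigma/\zeta},\ Ld^{1-\beta}+d^{9/10}\big\},&\zeta>1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:approx}
Let $a\ge2$, $0<\epsilon<1$ and $1\le L\le d^\beta$. There is a finite class $\cF$ of functions bounded by one such that
\[
\sup_{f_0\in\cH}\min_{f\in\cF}\|f-f_0\|_{aL}\le\epsilon,\qquad
\log|\cF|\le\exp\{CK\log(e+d/K)\},
\]
where $C=C(\zeta,a,\epsilon)$. If $\zeta>1$ and $K$ is replaced by $L^2d^{1-2\sigma/\zeta}$, then $\cF$ can consist of ReLU FNNs with two hidden layers whose size obeys the same bound as $\log|\cF|$.
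\end{theorem}

The main part of the proof does not construct approximants. It draws two functions from a large packing, using a distribution under which an odd power of their difference has almost no low frequency content. Poincar\'e inequalities then force the difference to be small in $L_p$, which contradicts the packing property. Combining Theorems \ref{thm:oracle} and \ref{thm:approx} gives the sample size.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon<1$ and $1\le L\le d^\beta$. There are an absolute constant $C_0$ and a constant $C=C(\zeta,\epsilon)$ such that $\cR_{n,m}(\mathcal K(L))\le\epsilon$ whenever
\[
n\ge C_0/\epsilon\qquad\text{and}\qquad\log N\ge CK\log(e+d/K).
\]
The bound is attained by \eqref{eq:est}, with $\cF$ and $\xi$ depending only on $\zeta$, $d$, $L$ and $\epsilon$.
\end{theorem}

For comparison, \eqref{eq:source} requires $n>e^L$ and $\log N$ of order at least $dL$.

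\subsection{When the shift is above the threshold}

\begin{theorem}\label{thm:lower}
There are $\epsilon_0\in(0,1)$, $c>0$ and $d_0$, depending only on $\zeta$, such that $\cR_{n,m}(\mathcal U(L))\ge\epsilon_0$ in each of the following cases:
\begin{itemize}
\item[(i)] $\zeta\le1$, $1\le L\le d$ and $N\le2^{L-1}$;
\item[(ii)] $\zeta>1$, $d\ge d_0$, $1\le L\le d/2$ and
\[
\log N\le cd\min\Big\{1,\frac{(L/d^\beta)^{2s/\zeta}}{\log^3d}\Big\}-5L .
\]
\end{itemize}
This remains true when $P$ and $Q$ are known and $f_i=\varepsilon_{ij}=0$.
\end{theorem}

The example for (ii) is a sum of bumps on large Euclidean balls with random centers. The bumps reach their full height on a set of volume at least of order $e^{-L}$, and the target puts a constant mass on that set. The upper and lower bounds together give the main result.

\begin{corollary}\label{cor:main}
Fix $\zeta>0$ and $0<\epsilon<\epsilon_0$, and let $d\to\infty$. Let $L=L_d\ge1$ and $N^*=N^*(\epsilon,\mathcal C)$, where $\mathcal U(L)\subset\mathcal C\subset\mathcal K(L)$.
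\begin{itemize}
\item[(i)] If $L=o(d^\beta)$, then $\log N^*=o(d)$.
\item[(ii)] If $L\ge d^\beta\log^3d$, then $\log N^*\ge cd$ for large $d$.
\item[(iii)] If $\zeta\le1$, then $\log N^*=o(d)$ if and only if $L=o(d)$.
\item[(iv)] If $L=d^\lambda$ with a fixed $\lambda\in[0,\beta]$, then
\[
\log(eN^*)=\begin{cases}d^{\lambda+o(1)},&\zeta\le1,\\
d^{1+2\lambda-2\sigma/\zeta+o(1)},&1<\zeta\le2,\ \text{or }\zeta>2\text{ and }\lambda=0.\end{cases}
\]
\end{itemize}
\end{corollary}

Table \ref{tab} lists some values. They are not monotone in $\zeta$, because the unit balls $\cH$ are not nested uniformly in $d$. For example, partial derivatives bounded by one allow a Lipschitz constant as large as $d$ in the maximum norm. \ref{app:euclid} shows that a threshold also exists for the Euclidean H\"older condition, with exponent $\beta/2$.

\begin{table}[ht]
\centering
\caption{Exponents in Corollary \ref{cor:main}.}\label{tab}
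\begin{tabular}{lcccccc}
\toprule
$\zeta$&$(0,1]$&$3/2$&$2$&$3$&$4$&$5$\\
\midrule
Threshold exponent $\beta$&$1$&$1/3$&$1/2$&$1/2$&$1/3$&$1/3$\\
Power of $d$ in $\log(eN^*)$ for $L=1$&$0$&$1/3$&$0$&$1/3$&$1/2$&$3/5$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{When the sample size is large}

For $\zeta\le1$, the same method gives the best possible replacement for \eqref{eq:source} under a bounded source density.

\begin{theorem}\label{thm:exact}
Let $0<\zeta\le1$, $\Gamma\ge1$ and $\mathcal B(\Gamma)=\{(P,Q):p_X\le2,\ r\le\Gamma\}$. There is $C=C(\zeta)$ such that, whenever $N\ge C^d\Gamma$,
\[
\cR_{n,m}(\mathcal B(\Gamma))\asymp\frac1n+\min\Big\{1,\frac{\log(e\Gamma)}d\Big\}^{2\zeta}\Big(\frac\Gamma N\Big)^{2\zeta/(2\zeta+d)},
\]
with implied constants depending only on $\zeta$. The upper bound is attained by \eqref{eq:est}.
\end{theorem}

For $\Gamma\le e^d$, the factor $\Gamma^{2\zeta/(2\zeta+d)}$ is at most $e^{2\zeta}$. In this range, replacing $N$ by the effective sample size $N/\Gamma$ changes the rate only by a constant. The actual cost of the shift in the second term is the factor $\{\log(e\Gamma)\}^{2\zeta}$, which an analysis in fixed dimension cannot detect.

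\section{Conclusion and Discussion}\label{sec:disc}

Over the H\"older class of \citet{wang}, and under Assumptions \ref{as:design} and \ref{as:noise}, the curse of dimensionality at fixed accuracy begins at $L=d^{\beta+o(1)}$. Knowing the density ratio does not change this exponent.

Several questions remain open. For $\zeta>1$ we do not know whether the factor $\log^3d$ can be removed. For $\zeta>2$ and $0<\lambda<\beta$, our upper and lower exponents for $\log N^*$ differ. We have realized the approximating classes by small networks only in the case stated in Theorem \ref{thm:approx}, and we make no claim about computation. Finally, the lower bounds concern the worst target in the class, and particular shifts of the same size may be easier.

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

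\section{Overview}

\ref{app:proofs} proves the results of Section \ref{sec:theory}. Section \ref{app:oracle} treats the oracle inequality, Section \ref{app:approx} the approximation and sample size bounds, Section \ref{app:lower} the lower bounds and the threshold, and Section \ref{app:exact} the minimax risk. \ref{app:euclid} treats the Euclidean H\"older class.

\section{Proofs of the Results in Section \ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\begin{proof}
Put $H=\log(2|\cF|)$, $r_\xi=\min(r,\xi)$ and $\varrho=\xi H/N+Q(r>\xi)$.

\emph{Step 1: comparison of norms.} Let $\hat\mu$ be the average of $N$ i.i.d.\ variables in $[0,B]$ with mean $\mu$. Since $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$,
\[
\E\exp\{N(\hat\mu-2\mu)/B\}\le1,\qquad \E\exp\{N(\mu-2\hat\mu)/(2B)\}\le1 .
\]
Over $M$ such averages, the expected maximum of $\hat\mu-2\mu$, or of $\mu-2\hat\mu$, is therefore at most $2B\log M/N$. Let $g$ range over differences of elements of $\cF$. We apply this bound to $g^2$ under $Q$ and to $r_\xi g^2$ under $P$. Note also that
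\begin{equation}\label{eq:trunc}
\|g\|_Q^2\le\E_P(r_\xi g^2)+4Q(r>\xi)\qquad\text{whenever }|g|\le2 .
\end{equation}
For the weights $W^0_k=r_\xi(X_{(k)})$, it follows that $\E\max_g(\|g\|_Q^2-2\|g\|_{W^0}^2)\le C\varrho$, and then that $\E\Delta(W^0)\le C\varrho$. By Chebyshev's inequality, $W^0$ is feasible in Scenario I except with probability $\xi/N$. As $0\le\Delta\le4$, the minimizer satisfies $\E\Delta(W)\le C\varrho$. In both scenarios we conclude that
\begin{equation}\label{eq:compare}
\E\max_g(\|g\|_Q^2-8\|g\|_W^2)\le C\varrho,\qquad 0\le W_k\le\xi,\qquad\E\|1\|_W^2\le2 .
\end{equation}

\emph{Step 2: the subject effects.} Let $\bar f=n^{-1}\sum_if_i$ and $\eta_k=Y_{(k)}-(f_0+\bar f)(X_{(k)})$. Condition on the ordered covariates, the target sample and $f_1,\dots,f_n$. Then $W$ is fixed, and the labels $(i,j)$ are assigned to the positions $k$ by a uniform permutation. The permanent inequality of \citet{cll} states that, for a nonnegative $N\times N$ matrix $A$ and a uniform permutation $\pi$,
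\[
\E\prod_kA_{k,\pi(k)}\le\prod_k\Big(\frac1N\sum_lA_{kl}^2\Big)^{1/2}.
\]
Take $A_{k,(i,j)}=\exp\{z_k(f_i-\bar f)(X_{(k)})\}$. Hoeffding's lemma bounds the right side by $\exp(\|z\|_2^2)$. Including the noise, the conditional expectation of $\exp(\sum_kz_k\eta_k)$ is at most $\exp(3\|z\|_2^2/2)$.

Let $f^*$ minimize $\|f-f_0\|_p$ over $\cF$. For $g=f-f^*$, put $z_k=W_kg(X_{(k)})/(N\|g\|_W)$, with $0/0=0$. Then $\|z\|_2^2\le\xi/N$. Hence $Z=\max_{f\in\cF}|\sum_kz_k\eta_k|$ satisfies $\E Z^2\le C\xi H/N$.

\emph{Step 3: conclusion.} Comparing the criterion \eqref{eq:est} at $\hat f$ and $f^*$ gives
\[
\|\hat f-f^*\|_W\le2\|f_0-f^*\|_W+2\|\bar f\|_W+2Z .
\]
The weights and covariates are independent of the subject effects, so $\E\|\bar f\|_W^2\le2/n$. For $p<\infty$, H\"older's inequality gives
\[
\E\|f_0-f^*\|_W^2\le(\E\|1\|_W^2)^{1-2/p}\big(\xi\,\E_P|f_0-f^*|^p\big)^{2/p}\le2(\xi\Lambda)^{2/p}\|f_0-f^*\|_p^2 .
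\]
The final bound is immediate for $p=\infty$, and it holds in the same way for $\E_P\{r_\xi(f_0-f^*)^2\}$. Now apply \eqref{eq:compare} to $\hat f-f^*$ and \eqref{eq:trunc} to $f^*-f_0$.
\end{proof}

\subsection{Proofs for the Approximation and Sample Size Bounds}\label{app:approx}

We first prove four lemmas. The first rests on the principle that a small loss of entropy can buy a small covariance, as in \citet{eldan} and \citet{eam}. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:pin}
Let $p\equiv2\pmod4$ be a positive integer, let $\Pi$ be an orthogonal projection of rank $D\ge1$ on $L_2(\Omega)$, and let $0<\eta\le R$. To each element $f$ of a finite set $\cP$, attach functions $u_{f,1},\dots,u_{f,J}$ bounded by $R$. If
\begin{equation}\label{eq:large}
\log|\cP|\ge3JpD(2R/\eta)^p,
\end{equation}
then there are i.i.d.\ random elements $F,F'$ of $\cP$ such that $\Pr(F\ne F')\ge1/2$ and each difference $u=u_{F,j}-u_{F',j}$ satisfies
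\begin{equation}\label{eq:pinned}
\E\|\Pi(u^{p/2})\|_2^2\le\eta^p .
\end{equation}
\end{lemma}

\begin{proof}
By scaling, assume $R=1$. Put $\lambda=D(2/\eta)^p$. Regard $\Psi_f=(u_{f,j}^l)_{j\le J,\,1\le l\le p/2}$ as an element of the Hilbert space $L_2(\Omega)^{Jp/2}$, so that $\|\Psi_f\|^2\le Jp/2$. Let the probability distribution $\nu$ on $\cP$ maximize
\[
-\sum_f\nu(f)\log\nu(f)+\lambda\|\E_\nu\Psi\|^2 .
\]
It has full support, because the entropy has infinite slope at zero. The first order condition says that $\log\nu(f)-2\lambda\langle\Psi_f,\E_\nu\Psi\rangle$ is constant. Hence $\nu(f)\le e^{2\lambda Jp}/|\cP|\le1/2$, and independent draws $F,F'$ from $\nu$ differ with probability at least $1/2$.

The second order condition along $(1+z\phi)\nu$, where $\E_\nu\phi=0$, is $2\lambda\|\E_\nu(\phi\Psi)\|^2\le\E_\nu\phi^2$. For $\phi=\langle\Psi-\E_\nu\Psi,h\rangle$ we have $\E_\nu\phi^2=\langle\E_\nu(\phi\Psi),h\rangle$. Thus
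\begin{equation}\label{eq:cov}
\operatorname{Var}_\nu\langle\Psi,h\rangle\le\|h\|^2/(2\lambda)\qquad\text{for every }h .
\end{equation}
Let $g$ be a unit vector in $L_2(\Omega)$ and $T=\langle u^{p/2},g\rangle$. Since $p/2$ is odd, exchanging $F$ and $F'$ shows that $\E T=0$. Given $F'$, the binomial formula writes $T$ as a constant plus $\langle\Psi_F,h\rangle$, with $\|h\|^2\le\sum_l\binom{p/2}l^2\le2^p$. The same holds with the two draws exchanged. The Efron--Stein inequality and \eqref{eq:cov} give $\E T^2\le2^p/\lambda$. Sum over an orthonormal basis of the range of $\Pi$.
\end{proof}

\begin{lemma}\label{lem:poincare}
For integers $b,k\ge1$ there is an orthogonal projection $\Pi=\Pi_{b,k}$ of rank at most $b^d2^k\binom{d+k}k$ such that, for Lipschitz $w$ and $0\le\gamma<2$,
\begin{align}
k\|w-\Pi w\|_2^2&\le\frac4b\sum_{i=1}^d\int|w|\,|\partial_iw|,\label{eq:P1}\\
k\|w-\Pi w\|_2^2&\le C_\gamma\sum_{i=1}^d\int\{x_i(1-x_i)\}^\gamma(\partial_iw)^2 .\label{eq:P2}
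\end{align}
\end{lemma}

\begin{proof}
For $l\ge0$, let $A_l$ average a function on $[0,1]$ over each of $b2^l$ equal intervals. Let $V_0$ be the range of $A_0$ and $V_l$ the range of $A_l-A_{l-1}$, so that $\dim V_l\le b2^l$. Let $\Pi$ project onto the sum of the spaces $V_{l_1}\otimes\dots\otimes V_{l_d}$ with $\sum_il_i<k$. Its rank is as stated. If $A_l^{(i)}$ acts on coordinate $i$, then
\[
k\|w-\Pi w\|_2^2\le\sum_{i=1}^d\sum_{l\ge0}\|w-A_l^{(i)}w\|_2^2,
\]
because the right side counts the squared norm of each tensor component $\sum_il_i$ times.

It remains to treat one variable and one interval $I$, on which $w$ has mean $w_I$. The inequality $(y-z)^2\le2\big|y|y|-z|z|\big|$ gives $\{w(x)-w(x')\}^2\le4\int_I|ww'|$ for $x,x'\in I$. Hence $\int_I(w-w_I)^2\le2|I|\int_I|ww'|$. Summing over intervals and levels gives \eqref{eq:P1}. Hardy's inequality, applied on each half of $I$ to $w$ minus its value at the midpoint, gives
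\[
\int_I(w-w_I)^2\le4\int_I\operatorname{dist}(x,\partial I)^2(w')^2\le4|I|^{2-\gamma}\int_I\{2x(1-x)\}^\gamma(w')^2 .
\]
The sum over levels converges because $\gamma<2$. This gives \eqref{eq:P2}.
\end{proof}

For a random function $u$, write $\mn u=(\E\|u\|_p^p)^{1/p}$.

\begin{lemma}\label{lem:three}
Let $p\equiv2\pmod4$. Let $u$ be a random element of a finite set of Lipschitz functions, and suppose that \eqref{eq:pinned} holds with $\Pi=\Pi_{b,k}$.
\begin{itemize}
\item[(a)] If $\|\nabla u\|_1\le G$ almost everywhere, then $\mn u\le2\eta+4pG/(bk)$.
\item[(b)] We have $\mn u\le2\eta+Cpk^{-1/2}\mn{\,\|\nabla u\|_2}\le2\eta+Cp(d/k)^{1/2}\max_i\mn{\partial_iu}$.
\item[(c)] Suppose that $u\in C^2(\Omega)$, $|u|\le2$ and $|\partial_iu|\le2$ for all $i$. If $\eta=d^{-t-1}$, $p\le d^{0.55}$, $k\ge d^{0.9}$ and $d$ is large in terms of $t$, then $\mn u\le2\eta+C(pd/k)\max_i\mn{\partial_i^2u}$.
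\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $U=\mn u\ge2\eta$. Then $w=u^{p/2}$ satisfies $\E\|w-\Pi w\|_2^2\ge U^p/2$. By \eqref{eq:P1} and H\"older's inequality, $kU^p/2\le(2p/b)U^{p-1}G$, which is (a). By \eqref{eq:P2},
\begin{equation}\label{eq:energy}
kU^p\le C_\gamma p^2\sum_i\E\int\{x_i(1-x_i)\}^\gamma u^{p-2}(\partial_iu)^2 .
\end{equation}
For $\gamma=0$, H\"older's inequality gives the first bound in (b). The triangle inequality in $L_{p/2}$ gives the second.

For (c), put $\delta=d^{-2t-5}$ and $\gamma=2-1/(20t+50)$. For $z\in[0,1]$ and $y=z(1-z)$, let $\chi(z)=y^2(y+\delta)^{\gamma-2}$. Then
\[
0\le\chi\le1,\qquad y^\gamma\le2\chi+\delta,\qquad|\chi''|\le C\delta^{\gamma-2}=Cd^{0.1}.
\]
Insert the second inequality into \eqref{eq:energy}. The term with $\delta$ contributes at most $Cp^2d\delta U^{p-2}\le CU^p$. Both $\chi$ and $\chi'$ vanish at $0$ and $1$, so two integrations by parts give
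\[
p(p-1)\int\chi(x_i)u^{p-2}(\partial_iu)^2=\int\chi''(x_i)u^p-p\int\chi(x_i)u^{p-1}\partial_i^2u .
\]
With $S(x)=\sum_i\chi''(x_i)$, we obtain
\begin{equation}\label{eq:absorb}
kU^p\le C\Big\{U^p+\E\int S_+u^p+pd\,U^{p-1}\max_i\mn{\partial_i^2u}\Big\}.
\end{equation}
Under Lebesgue measure, $S$ is a sum of independent centered variables bounded by $Cd^{0.1}$. Hoeffding's inequality gives $|\{S>d^{0.88}\}|\le\exp(-cd^{0.56})$. Moreover $u^p\le2^p\le d^{(t+1)p}U^p$. Since $p\le d^{0.55}$, for large $d$,
\[
\E\int S_+u^p\le\big\{d^{0.88}+Cd^{1.1+(t+1)p}\exp(-cd^{0.56})\big\}U^p\le2d^{0.88}U^p .
\]
As $k\ge d^{0.9}$, the first two terms in \eqref{eq:absorb} can be absorbed into the left side.
\end{proof}

Part (c) passes through two derivatives at the cost of a single factor $p$. This is the origin of $\lceil t/2\rceil$ in \eqref{eq:beta}.

\begin{lemma}\label{lem:grad}
If $\zeta>1$ and $f\in\cH$, then $\|\nabla f(x)\|_2\le Cd^{1/2-\sigma/\zeta}$ for all $x\in\Omega$.
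\end{lemma}

\begin{proof}
Suppose that $g:[0,1/2]\to[-1,1]$ and that $g^{(t)}$ has $\sigma$-H\"older constant at most $M$, where $M\ge1$. The Taylor polynomial of degree $t$ at zero is bounded by $2$ on $[0,M^{-1/\zeta}/2]$. Markov's inequality for polynomials gives $|g'(0)|\le CM^{1/\zeta}$.

Fix $x$. Let $a_i=1$ if $x_i\le1/2$ and $a_i=-1$ otherwise. Divide the coordinates into two groups according to the sign of $a_i\partial_if(x)$. For a subset $I$ of one group, let $v_i=a_i\mathbf 1\{i\in I\}$ and $g(z)=f(x+zv)$. We may take $M=|I|^t$, so $\sum_{i\in I}|\partial_if(x)|\le C|I|^{t/\zeta}$. The $j$th largest $|\partial_if(x)|$ in each group is therefore at most $Cj^{-\sigma/\zeta}$. Summing the squares proves the claim when $2\sigma<\zeta$, that is, when $\zeta\ne2$.

If $\zeta=2$, the Hessian exists almost everywhere, is symmetric, and has absolute row sums at most one. Its operator norm is then at most one, so $\nabla f$ is $1$-Lipschitz for the Euclidean norm. For each group, take the unit vector $v$ proportional to $(a_i|\partial_if(x)|)$ on that group and zero elsewhere. The first paragraph applies with $M=1$.
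\end{proof}

\subsubsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
Let $p$ be the least integer with $p\ge aL$ and $p\equiv2\pmod4$, so $p\le3aL$. The function $k\mapsto k\log(e+d/k)$ is increasing, and
\begin{equation}\label{eq:count}
\log\Big\{2^k\binom{d+k}k\Big\}\le Ck\log(e+d/k).
\end{equation}
If $|v(x)-v(y)|\le\|x-y\|_\infty^\sigma$, define for $\tau>0$
\begin{equation}\label{eq:reg}
v_\tau(x)=\min_{y\in\Omega}\{v(y)+\tau^{\sigma-1}\|x-y\|_\infty\}.
\end{equation}
Then $\|v_\tau-v\|_\infty\le\tau^\sigma$ and $\|\nabla v_\tau\|_1\le\tau^{\sigma-1}$ almost everywhere. The map $v\mapsto v_\tau$ fixes constants and does not increase uniform distances.

In Steps 1 and 2, $\cP$ is a finite subset of $\cH$ with pairwise $L_p$ distances at least $\epsilon$. It suffices to bound $|\cP|$, since a maximal such set is a cover. Any $F,F'$ supplied by Lemma \ref{lem:pin} satisfy
\begin{equation}\label{eq:sep}
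\mn{F-F'}\ge2^{-1/p}\epsilon>\epsilon/2 .
\end{equation}

\emph{Step 1: $\zeta\le1$.} Let $k=\lceil C_1p\rceil$, $\tau=p/k$ and $\eta=\epsilon/8$. Attach the single function $f_\tau$ to $f$, and take $R=1$ and $\Pi=\Pi_{1,k}$. If \eqref{eq:large} held, Lemmas \ref{lem:pin} and \ref{lem:three}(a) would give $\mn{F-F'}\le2\eta+10\tau^\sigma$. For large $C_1$ this contradicts \eqref{eq:sep}. Hence $\log|\cP|\le3pD(16/\epsilon)^p$, and \eqref{eq:count} gives the claim with $K=L$.

\emph{Step 2: $\zeta>1$ and the second term in \eqref{eq:K}.} For bounded $d$ the claim follows from compactness of $\cH$ in the uniform norm, so let $d$ be large. Since $\beta\le1/2$, we have $p\le d^{0.55}$. Put
\[
k=\lceil C_1Ld^{1-\beta}+d^{0.9}\rceil,\qquad\tau=p/k,\qquad\eta=d^{-t-1}.
\]
Attach to $f$ the functions $\partial^\alpha f$ for $|\alpha|<t$ and $(\partial^\alpha f)_\tau$ for $|\alpha|=t$. Thus $J\le(d+1)^t$ and $R=1$. Suppose that \eqref{eq:large} holds for $\Pi_{1,k}$, and let $M_l=\max_{|\alpha|=l}\mn{\partial^\alpha(F-F')}$. The three parts of Lemma \ref{lem:three} give
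\begin{gather*}
M_t\le2\eta+10(p/k)^\sigma,\qquad M_{t-1}\le2\eta+Cp(d/k)^{1/2}M_t,\\
M_l\le2\eta+C(pd/k)M_{l+2}\qquad(0\le l\le t-2).
\end{gather*}
Use the last inequality $\lfloor t/2\rfloor$ times, and the second once if $t$ is odd. Every multiplier is at most $Cd$, so
\[
M_0\le\frac Cd+Cp^{\lceil t/2\rceil}\Big(\frac dk\Big)^{t/2}\Big(\frac pk\Big)^\sigma
=\frac Cd+C\Big(\frac p{d^\beta}\Big)^s\Big(\frac dk\Big)^{t/2+\sigma}.
\]
Because $L\le d^\beta$ and $s\ge t/2+\sigma$, the last term is at most $C(3a)^sC_1^{-t/2-\sigma}$. For large $C_1$ and $d$, this contradicts \eqref{eq:sep}. Hence $\log|\cP|\le3(d+1)^tpD(2d^{t+1})^p$. The claim follows from \eqref{eq:count} and $p\log d\le Ck$.

\emph{Step 3: $\zeta>1$ and the first term in \eqref{eq:K}.} We use Gaussian smoothing as in Lemma 2.2 of \citet{austin}, and then trigonometric ridge functions as in \citet{hsu}. Extend $f\in\cH$ to be even and $2$-periodic in each coordinate. For such functions, norms on $\Omega$ equal norms for the uniform probability measure on the torus. By Lemma \ref{lem:grad}, $f$ has Euclidean Lipschitz constant at most $G=Cd^{1/2-\sigma/\zeta}$, where we take $G\ge1$.

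Let $Z$ be standard Gaussian in $\mathbb R^d$, $h=\epsilon/(3G\sqrt p)$ and $\tilde f(x)=\E f(x+hZ)$. If $X$ is uniform on the torus and independent of $Z$, then $X+zZ$ is independent of $Z$ for each $z$. Therefore
\[
\|\tilde f-f\|_p\le\int_0^h\big(\E|\langle\nabla f(X+zZ),Z\rangle|^p\big)^{1/p}dz\le hG\sqrt p=\epsilon/3 .
\]
We have $\tilde f(x)=\sum_{v\in\mathbb Z^d}c_v\exp(-\pi^2h^2\|v\|_2^2/2)\cos(\pi\langle v,x\rangle)$, where the Fourier coefficients $c_v$ of $f$ are real and $\sum c_v^2\le1$. Put $k=\lceil ph^{-2}\log(6/\epsilon)\rceil\le CL^2d^{1-2\sigma/\zeta}$, and let $g$ retain the terms with $\|v\|_1\le k$. There are $D\le2^k\binom{d+k}k$ of them. As $\|v\|_2^2\ge\|v\|_1$, we have $\|g-\tilde f\|_2\le e^{-h^2k}$. If $T$ clips to $[-1,1]$, then $|Tg-\tilde f|\le\min(2,|g-\tilde f|)$, and so
\[
\|Tg-\tilde f\|_p\le2e^{-2h^2k/p}\le\epsilon/3 .
\]
Round the coefficients of $g$ toward zero to multiples of $\epsilon/(6D)$. Replace $\cos(\pi z)$ on $[-k,k]$ by its piecewise linear interpolant with mesh $1/\lceil20D/\epsilon\rceil$. These changes move $g$ uniformly by at most $\epsilon/3$. The resulting sum has one hidden layer of $O(kD^2/\epsilon)$ ReLU units, each with at most $k$ nonzero input weights. A second hidden layer computes $T$. There are at most $(13D/\epsilon)^D$ such networks, and \eqref{eq:count} completes the proof.
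\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $0<\delta<1$ and $\xi=e^{2L/\delta}$. Since $\E_Q(\log r)_+\le L+1/e\le2L$, Markov's inequality gives $Q(r>\xi)\le\delta$. Take $\cF$ from Theorem \ref{thm:approx} with $a=3/\delta$ and accuracy $\sqrt\delta$. For $\Lambda=e^L$ and $p=aL$ we have $(\xi\Lambda)^{2/p}\le e^2$. Theorem \ref{thm:oracle} bounds the risk by $C\{n^{-1}+\delta+\xi\log(2|\cF|)/N\}$ with an absolute $C$. Choose $\delta$ to be a small multiple of $\epsilon$, and note that $L\le K$.
\end{proof}

\subsection{Proofs for the Lower Bounds and the Threshold}\label{app:lower}

For a set $E\subset\Omega$ and $M\ge1$, let $Q_{E,M}$ be the probability measure with density $\min(M,1/|E|)$ on $E$ and a constant density off $E$. Its density is at most $M$, and $Q_{E,M}(E)=\min(1,M|E|)$.

\begin{lemma}\label{lem:empty}
Let $V$ be finite, let $f_\omega\in\cH$ for $\omega\in\{-1,1\}^V$, and let $E_v\subset U_v\subset\Omega$ with the $E_v$ disjoint. Suppose that $f_\omega=A\omega_v$ on $E_v$ and that $f_\omega$ does not depend on $\omega_v$ outside $U_v$. Let $E$ be the union of those $E_v$ for which $|U_v|\le1/(2N)$. Then
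\[
\cR_{n,m}(\mathcal U(L))\ge A^2\min(1,e^L|E|)/2,
\]
even if $P$ and $Q$ are known and $f_i=\varepsilon_{ij}=0$.
\end{lemma}

\begin{proof}
Take $P$ uniform, $Q=Q_{E,e^L}$, and independent uniform signs. If $|U_v|\le1/(2N)$, then with probability at least $1/2$ no source covariate lies in $U_v$. On this event $\omega_v$ is uniform given the data. The conditional squared error at each point of $E_v$ is then at least $A^2$. Integrate over $E$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of (i)]
We describe a family that is also used in Section \ref{app:exact}. Let $b\ge1$ and $k$ be integers with $L\le k\le d$. Divide $\Omega$ into $b^k$ cells $U_v$ by cutting each of the first $k$ coordinates into $b$ equal parts. Put $h=L/(4bk)$ and $\varrho(x)=\min_{i\le k}\operatorname{dist}(x_i,b^{-1}\mathbb Z)$, and let
\begin{equation}\label{eq:pyramid}
f_\omega(x)=\tfrac12\omega_v\min\{\varrho(x),h\}^\sigma\qquad(x\in U_v).
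\end{equation}
The function $\varrho$ is $1$-Lipschitz for the maximum norm. If $x$ and $y$ lie in different cells, then $\varrho(x)$ and $\varrho(y)$ are at most $\|x-y\|_\infty$. Hence $f_\omega\in\cH$. On $E_v=U_v\cap\{\varrho\ge h\}$ we have $f_\omega=\omega_vh^\sigma/2$, and
\begin{equation}\label{eq:core}
|\{\varrho\ge h\}|=\{1-L/(2k)\}^k\ge e^{-L}.
\end{equation}
Now take $b=2$ and $k=\lceil L\rceil$. Then $h\ge1/16$ and $|U_v|=2^{-k}\le1/(2N)$, so Lemma \ref{lem:empty} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $d$ be large, $\ell=\lceil3\log d\rceil$, $0<\theta\le1$ and $\rho=\sqrt d/\theta$. The value of $\theta$ is chosen in Step 3. Assume that
\begin{equation}\label{eq:N}
\log N\le\theta^2d/96-5L .
\end{equation}

\emph{Step 1: a system of balls.} Take a homogeneous Poisson process on $\mathbb R^d$ with one point on average in each Euclidean ball $B(x,\rho)$. Let $V$ be the finite set of its points with $\|v\|_\infty\le3\sqrt\ell/\theta$. For $v\in V$, define
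\[
y_v(x)=\frac{d-\theta^2\|x-v\|_2^2}L,\qquad U_v=\Omega\cap B(v,\rho),\qquad
E_v=\{x\in\Omega:y_v(x)\ge1\}\setminus\bigcup_{w\ne v}U_w .
\]
We establish three facts.

First, fix $x\in\Omega$. With probability $1/e$, the ball $B(x,\rho)$ contains exactly one Poisson point $v$, which is then uniform in the ball. It satisfies $y_v(x)\ge1$ with conditional probability $(1-L/d)^{d/2}\ge e^{-L}$. Given this, $v$ is uniform in a ball about $x$ of radius $\rho'\le\rho$. The cap $\{v_i-x_i\ge z\}$ of that ball lies in a ball of radius $(\rho'^2-z^2)_+^{1/2}$, so it has probability at most $e^{-\theta^2z^2/2}$. Taking $z=2\sqrt\ell/\theta$ shows that $v\in V$ with conditional probability at least $1-2de^{-2\ell}\ge1/2$. Therefore
\begin{equation}\label{eq:first}
\E\sum_v|E_v|\ge e^{-L}/6 .
\end{equation}

Second, $B(x,\rho)\cap B(x',\rho)$ lies in a ball of radius $(\rho^2-\|x-x'\|_2^2/4)^{1/2}$. Hence
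\begin{equation}\label{eq:second}
\E\sum_v|U_v|^2\le\iint_{\Omega^2}e^{-\theta^2\|x-x'\|_2^2/8}\,dx\,dx'\le(1-\theta^2/96)^d\le e^{-\theta^2d/96}.
\end{equation}

Third, each $x\in\Omega$ is within Euclidean distance $\rho/d$ of the grid $\{0,1/d,\dots,1\}^d$. The number of Poisson points within distance $(1+1/d)\rho$ of a grid point has mean at most $e$. By Chernoff's bound,
\begin{equation}\label{eq:overlap}
\sum_v\mathbf 1_{U_v}(x)\le d^2\qquad\text{for all }x\in\Omega,
\end{equation}
except with probability at most $(d+1)^de^{5-d^2}\le e^{-L}/24$.

Let $E$ be as in Lemma \ref{lem:empty}, so that $|E|\ge\sum_v|E_v|-2N\sum_v|U_v|^2$. By \eqref{eq:N}--\eqref{eq:second}, $\E|E|\ge e^{-L}/8$. Since $|E|\le1$, some realization satisfies both \eqref{eq:overlap} and $|E|\ge e^{-L}/12$. Fix it.

\emph{Step 2: smooth functions.} Fix a smooth nondecreasing $\psi$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Define
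\[
\phi_v=\psi(y_v)^\ell,\qquad\Phi=\sum_v\phi_v,\qquad f_\omega=A\,\psi(2-\Phi)\sum_v\omega_v\phi_v .
\]
Then $f_\omega=A\omega_v$ on $E_v$, and $\omega_v$ has no effect outside $U_v$. Put
\[
\mu=\ell^{3/2}\theta,\qquad D_\alpha=\prod_{i=1}^d\mu^{\alpha_i}L^{-\lceil\alpha_i/2\rceil}.
\]
On $\Omega$ we have $|\partial_iy_v|\le8\sqrt\ell\,\theta/L$ and $|\partial_i^2y_v|=2\theta^2/L$. All other derivatives of $y_v$ of order at least two vanish. For $j\le t+1$, considering $\psi\ge1/2$ and $\psi<1/2$ separately gives
\[
|(\psi^\ell)^{(j)}|\le C\ell^j\psi^{\ell-j}\le C\ell^j\big(\psi^\ell+2^{-\ell}\mathbf 1\{\psi>0\}\big).
\]
In the chain rule expansion of $\partial^\alpha\phi_v$, each term contains at least $\lceil\alpha_i/2\rceil$ factors that are derivatives of $y_v$ in coordinate $i$. Each such factor carries $1/L$. Thus, for $|\alpha|\le t+1$,
\[
|\partial^\alpha\phi_v|\le CD_\alpha(\phi_v+2^{-\ell}\mathbf 1_{U_v}).
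\]
Since $2^\ell\ge d^2$, \eqref{eq:overlap} gives $\sum_v|\partial^\alpha\phi_v|\le CD_\alpha$ on $\{\Phi\le2\}$. Outside this closed set $f_\omega$ vanishes. Also $D_\alpha D_{\alpha'}\le D_{\alpha+\alpha'}$, because $L\ge1$. The chain and product rules now give
\begin{equation}\label{eq:deriv}
\|\partial^\alpha f_\omega\|_\infty\le CAD_\alpha\qquad(|\alpha|\le t+1).
\end{equation}

\emph{Step 3: the H\"older condition.} Choose $\theta=\min\{1,\ell^{-3/2}(L/d^\beta)^{s/\zeta}\}$. If $L\le d^\beta$, then $\mu\le1$. Otherwise $\mu\le\ell^{3/2}\le d^{\beta/2}$. In both cases $\mu\le\sqrt L$, so $D_\alpha\le1$ for every $\alpha$.

Let $|\alpha|=t$ and $D=\mu^tL^{-\lceil t/2\rceil}$, so that $D_\alpha\le D$. Increasing $\alpha_i$ by one multiplies $D_\alpha$ by $\mu/L$ if $\alpha_i=0$, and by at most $\mu$ for the at most $t$ other indices. By \eqref{eq:deriv},
\[
|\partial^\alpha f_\omega|\le CAD,\qquad\|\nabla\partial^\alpha f_\omega\|_1\le CAD\mu(d/L+t)\le CAD\mu d/L .
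\]
The $\sigma$-H\"older constant of $\partial^\alpha f_\omega$ is consequently at most
\[
CAD(\mu d/L)^\sigma=CA\mu^\zeta(d^\beta/L)^s\le CA .
\]
Hence $f_\omega\in\cH$ for a sufficiently small $A=A(\zeta)$, and Lemma \ref{lem:empty} gives a risk of at least $A^2/24$. For small $c$, the hypothesis of (ii) implies \eqref{eq:N}.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:main}}

\begin{proof}
If $L=o(d^\beta)$, then $K=o(d)$, and Theorem \ref{thm:upper} gives (i). The classes $\mathcal U(L)$ increase with $L$. For $\zeta\le1$, Theorem \ref{thm:lower}(i) therefore gives $N^*>2^{\min(L,d)-1}$, which proves (ii) and, with (i), (iii). For $\zeta>1$, apply Theorem \ref{thm:lower}(ii) at $L=d^\beta\log^3d=o(d)$ and use $2s/\zeta\ge1$ to get (ii).

The upper bounds in (iv) follow from Theorem \ref{thm:upper}, and the lower bound for $\zeta\le1$ was just proved. For $\zeta>1$, Theorem \ref{thm:lower}(ii) gives
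\[
\log N^*\ge cL^{2s/\zeta}d^{1-2\sigma/\zeta}/\log^3d-5L .
\]
Here $s=\zeta$ when $1<\zeta\le2$. In the cases listed in (iv), the term $5L$ is negligible unless $\zeta=2$ and $\lambda=0$. In that case the trivial bound $\log(eN^*)\ge1$ suffices.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
Here $\sigma=\zeta$. Put $L=\min\{d,\log(e\Gamma)\}$ and $b_*=(N/\Gamma)^{1/(d+2\sigma)}\ge1$.

\emph{Step 1: a cover.} Let $b\ge1$ be an integer, and divide $\Omega$ into $b^d$ equal cubes. Following the classical argument of Kolmogorov and Tikhomirov, record $\lfloor b^\sigma f\rfloor$ at their centers. Values at adjacent centers differ by at most one. This divides $\cH$ into at most $(2b+2)3^{b^d}$ pieces, each of uniform diameter at most $R=3b^{-\sigma}$. If $L=d$, take $p=\infty$ and let $\cF$ contain one function from each piece.

If $L<d$, let $p$ be the least integer with $p\ge L$ and $p\equiv2\pmod4$, so $p\le5L$. Put $\tau=p/(bd)$ and $\eta=\tau^\sigma/2\le R$. Fix a piece and a member $g$ of it. Let $\cP$ be a finite subset of the piece with pairwise $L_p$ distances at least $22\tau^\sigma$. Attach to $f$ the function $f_\tau-g_\tau$, which is bounded by $R$. Take $\Pi=\Pi_{b,d}$, whose rank is at most $(8b)^d$. If \eqref{eq:large} held, Lemmas \ref{lem:pin} and \ref{lem:three}(a) would give $\mn{F-F'}\le11\tau^\sigma$, contrary to the separation. Therefore
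\[
\log|\cP|\le3p(8b)^d\{12(d/p)^\sigma\}^p\le(Cb)^d,
\]
where we used $p\le5d$ and $(d/p)^{\sigma p}\le e^d$. Take the union of maximal separated sets over the pieces. In both cases we obtain a class $\cF\subset\cH$ such that, for a constant $C_2\ge1$,
\[
\sup_{f_0\in\cH}\min_{f\in\cF}\|f-f_0\|_p\le C\{L/(bd)\}^\sigma,\qquad\log(2|\cF|)\le(C_2b)^d,\qquad(2\Gamma)^{2/p}\le e^2 .
\]

\emph{Step 2: the upper bound.} Theorem \ref{thm:oracle} with $\xi=\Gamma$ and $\Lambda=2$ bounds the risk by a multiple of
\[
n^{-1}+\{L/(bd)\}^{2\sigma}+(C_2b)^d\,\Gamma/N .
\]
Take $b=\lfloor b_*/(4C_2)\rfloor$, which is positive if $N\ge(4C_2)^{2d}\Gamma$. Then $b\asymp b_*$, and the last term is at most $4^{-d}b_*^{-2\sigma}\le(db_*)^{-2\sigma}$.

\emph{Step 3: the lower bound.} We use Le Cam's two point bound. If two laws have Kullback--Leibler divergence at most one and a parameter equals $A$ under one and $-A$ under the other, then every estimator has average squared error at least $cA^2$.

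Take the family \eqref{eq:pyramid} with $k=d$ and with $b$ the least even integer that is at least $eb_*$. Let $E=\{\varrho\ge h\}$ and $Q=Q_{E,e^{L-1}}$. By \eqref{eq:core}, $Q(E)\ge1/e$. Put $\pi_0=e^{L-1}/\Gamma\le1$. Let $p_X=\pi_0$ on $\{x_1\le1/2\}$ and $p_X=2-\pi_0$ elsewhere. Then $(P,Q)\in\mathcal B(\Gamma)$. Let $f_i=0$ and let the noise be standard Gaussian. Changing one sign in the half $\{x_1\le1/2\}$ gives a divergence of at most
\[
N\pi_0b^{-d}h^{2\sigma}\le(N/\Gamma)e^db^{-d-2\sigma}\le1 .
\]
Apply the two point bound at each point of $E$ in this half, average over the other signs, and integrate with respect to $Q$. The risk is at least $ch^{2\sigma}\ge c\{L/(db_*)\}^{2\sigma}$.

Finally, let $f_0\equiv\pm A$ with $A=1/(4\sqrt n)$. Let $f_0+f_i$ be a random constant in $\{-1/2,1/2\}$ with mean $f_0$, and let the noise vanish. The divergence between the two data laws is at most $16nA^2=1$. The risk is therefore also at least $c/n$.
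\end{proof}

\section{The Euclidean H\"older Class}\label{app:euclid}

\setcounter{theorem}{0}
\renewcommand{\thetheorem}{C.\arabic{theorem}}

\begin{theorem}
Replace $\|x-y\|_\infty$ by $\|x-y\|_2$ in Definition \ref{def:holder}. Then, for every $\zeta>0$ and a suitable $\epsilon_0(\zeta)>0$, parts (i) and (ii) of Corollary \ref{cor:main} hold with $\beta/2$ in place of $\beta$.
\end{theorem}

\begin{proof}
For the upper bound, repeat Step 2 in the proof of Theorem \ref{thm:approx}, now for all $t\ge0$. Use the Euclidean norm in \eqref{eq:reg}, with $\tau=p/\sqrt k$. The first inequality of Lemma \ref{lem:three}(b) gives $M_t\le2\eta+C(p/\sqrt k)^\sigma$. The other recursions are unchanged, so
\[
M_0\le C/d+C(p/d^{\beta/2})^s(d/k)^{\zeta/2}.
\]
If $L=o(d^{\beta/2})$, some $k=o(d)$ with $k\ge d^{0.9}$ makes the right side tend to zero. Since $p\log d=o(d)$, we get a cover with $\log|\cF|\le e^{o(d)}$. The proof of Theorem \ref{thm:upper} then gives (i).

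For the lower bound, use Steps 1 and 2 in the proof of Theorem \ref{thm:lower}(ii), which are valid for all $t\ge0$, with $L=d^{\beta/2}\log^3d$ and $\theta=1$. For large $d$ we have $\mu=\ell^{3/2}\le\sqrt L$, and also $L\le\sqrt d$ if $t\ge1$. For $|\alpha|=t$, \eqref{eq:deriv} gives
\[
\|\nabla\partial^\alpha f_\omega\|_2\le CAD\mu(\sqrt d/L+t)\le CAD\mu\sqrt d/L .
\]
The Euclidean H\"older constant is at most $CA\mu^\zeta(d^{\beta/2}/L)^s\le CA$, because $s\ge\zeta/2$. For small $A$, Lemma \ref{lem:empty} thus applies whenever $\log N\le d/96-5L$. As $L=o(d)$, this proves (ii).
\end{proof}

\end{document}
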